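# Some limits of linear estimating equations for Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

For continuous exponential families, score matching gives a consistent estimator in closed form, by solving a linear system whose coefficients are sample averages. We ask whether any linear system can do this for the fully visible Boltzmann machine with $n$ binary units. The $s$ unknowns may be any continuous functions of the parameters, provided that each involves $o(n)$ biases, or that each is a function of the couplings times a function of the biases. If the system is consistent and $s$ is subexponential, then for models of bounded width all its coefficients are zero, with high probability, until the sample size $T$ is exponential in $n$. For unknowns of the first kind and weak parameters, a unique solution requires $sT\ge 2^{n-o(n)}$, and this is attained for $s$ up to $2^{n/2}$.

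We then allow averages over $k$-tuples of observations, $2\le k<n$, with subexponentially many unknowns that depend on the parameters of one unit. For bounded width, the sample size needed for a coupling satisfies $\log T=\frac{n}{2k}\log k+O(n/k+\log n)$. The upper bound comes from the logarithm of a ratio of two counts. For $k$ close to $n$ this formula needs only $O(n^{5/2})$ observations, although we do not know how to evaluate it in polynomial time.

*Key words:* Score matching, ratio matching, Boltzmann machine, closed-form estimation, lower bounds

## 1 Introduction

Score matching [1] estimates a model without computing its normalization constant. Hyvärinen [2] extended it to non-negative data and to binary data, the latter under the name of ratio matching. He also showed that in a continuous exponential family the estimator has the form

$$\hat{\boldsymbol\theta}=-\big[\hat E\{\mathbf K(\mathbf x)\mathbf K(\mathbf x)^T\}\big]^{-1}\hat E\{\mathbf h(\mathbf x)\},\tag{1}$$

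where $\hat E$ is the sample average, and $\mathbf K$ and $\mathbf h$ consist of derivatives of the sufficient statistics (see also [3,4]). A formula of the same kind holds for non-negative data [2,5], but none was given for binary data. Here we study how far that gap can be filled.

We use the binary example of [2], the fully visible Boltzmann machine

$$P(\mathbf x;\boldsymbol\theta)=\frac1{Z(\boldsymbol\theta)}\exp\Big(\sum_i b_ix_i+\sum_{i<j}m_{ij}x_ix_j\Big)=\frac{e^{\boldsymbol\theta^T\mathbf F(\mathbf x)}}{Z(\boldsymbol\theta)},\qquad \mathbf x\in\{-1,1\}^n.\tag{2}$$

The parameter vector $\boldsymbol\theta=(\mathbf b,\mathbf M)$ consists of biases and couplings. The *width* of the model is $\max_i(|b_i|+\sum_{j\ne i}|m_{ij}|)$, with $m_{ji}=m_{ij}$. The observations $\mathbf x(1),\dots,\mathbf x(T)$ are independent.

Each of the known estimators for (2) lacks one of the properties of (1). Ratio matching, pseudo-likelihood [6], other local scoring rules [7] and interaction screening [8] are computed by numerical optimization. Mean-field inversion formulas are explicit, but in general inconsistent [9]. Formulas based on the frequencies of neighbourhood configurations [10,11] are explicit and consistent, but need a sample size exponential in the number of neighbours.

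The closest lower bounds we know of are those of Montanari [12] and of Bresler, Gamarnik and Shah [13]. They show that estimation from the sufficient statistics alone is intractable in the worst case, unless RP = NP. This does not exclude an analogue of (1), which may average other functions of the data. Indeed, Jayakumar et al. [14] showed that moments of higher order suffice for an iterative algorithm, with an order that depends on the width and the accuracy. Our bounds allow arbitrary functions of the data and need no complexity assumption. They restrict the unknowns of the linear system instead.

In Section 2 we prove an exponential lower bound for two wide classes of unknowns, and give a construction that attains the bound for the first class when the parameters are weak. In Section 3 we allow averages over several observations at a time, for systems that treat one unit at a time. We find how the sample size decreases with the order of the averages. This yields what is, to our knowledge, the first consistent explicit formula for the couplings of a dense machine of bounded width that needs only polynomially many observations.

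## 2 Linear systems for binary data

### 2.1 Definition and lower bound

Let $\Theta$ be an open box of parameter values, that is, a product of open intervals. It may be arbitrarily small. A *linear system* consists of:

- a vector $\boldsymbol\eta=(\eta_1,\dots,\eta_s)$ of *unknowns*, $s\ge2$, which are linearly independent continuous functions on $\Theta$;
- for each configuration $\mathbf x$, a real matrix $\mathbf A(\mathbf x)$ with $s$ columns and a fixed number of rows, not depending on $\boldsymbol\theta$.

The unknowns are estimated, up to a common factor, by solving

$$\hat{\mathbf A}\hat{\boldsymbol\eta}=\mathbf 0,\qquad \hat{\mathbf A}=\hat E\{\mathbf A(\mathbf x)\}.\tag{3}$$

This determines $\hat{\boldsymbol\eta}$ only if $\operatorname{rank}\hat{\mathbf A}\ge s-1$. Inhomogeneous equations are included by taking $\eta_1=1$. For example, (1) has $\boldsymbol\eta=(1,\boldsymbol\theta)$.

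We call the system *exact* if

$$E_{\boldsymbol\theta}\{\mathbf A(\mathbf x)\}\,\boldsymbol\eta(\boldsymbol\theta)=\mathbf 0\quad\text{for all }\boldsymbol\theta\in\Theta.\tag{4}$$

By the law of large numbers, every system whose solution is consistent on $\Theta$ is exact.

Some condition on the unknowns is necessary. If they are the moments $E_{\boldsymbol\theta}\{\mathbf F(\mathbf x)\}$, then the likelihood equations are linear, and all the difficulty is hidden in recovering $\boldsymbol\theta$ from $\boldsymbol\eta$. We consider two alternative conditions:

**(a)** Each unknown depends on at most $\ell$ of the biases. It may depend on all the couplings in any way.

**(b)** Each unknown is a product $g(\mathbf M)h(\mathbf b)$ of two continuous functions.

Condition (a) covers all continuous functions of the local fields of $\ell$ units, and different unknowns may use different units. Condition (b) covers all monomials in the parameters, their exponentials and their hyperbolic tangents. Neither condition restricts $\mathbf A$.

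Write $V(r)=\sum_{i\le r}\binom ni$ and $\Gamma=49^\ell\,V(\ell)V(2\ell)$. The factor $\Gamma$ is polynomial in $n$ for fixed $\ell$, and is $2^{o(n)}$ for $\ell=o(n)$. The following theorem is proven in Appendix A.

**Theorem 1** *Consider an exact linear system, and let $P_{\max}$ be the largest probability of a configuration under the data distribution.*

*Under condition (a),*

$$\sum_{\mathbf x}\operatorname{rank}\mathbf A(\mathbf x)\le\tfrac12\Gamma s^2,\tag{5}$$

*and consequently*

$$\Pr(\hat{\mathbf A}\neq\mathbf 0)\le\Gamma s^2TP_{\max},\qquad \Pr(\operatorname{rank}\hat{\mathbf A}\ge s-1)\le\Gamma sTP_{\max}.\tag{6}$$

*Under condition (b), $\mathbf A(\mathbf x)\ne\mathbf 0$ for at most $s^4$ configurations, and consequently $\Pr(\hat{\mathbf A}\ne\mathbf 0)\le s^4TP_{\max}$.*

In a machine of width at most $\gamma$, each value of a unit has conditional probability at least

$$\alpha=\tfrac12e^{-2\gamma}\tag{7}$$

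given any set of other units. Hence $P_{\max}\le(1-\alpha)^n$. For fixed $\gamma$, subexponential $s$, and $\ell=o(n)$ in case (a), the system therefore reads $\mathbf 0=\mathbf 0$ with high probability until $T$ is exponential. No processing of $\hat{\mathbf A}$, linear or otherwise, can then recover the parameters.

This also explains a feature of ratio matching. Its estimating equations are of type (a), with $\ell=1$ and exponentially many unknown functions, so they are evaluated by returning to the data at each parameter value. Theorem 1 shows that no exact equations of this type can be reduced to a few precomputed averages without discarding almost every observation.

### 2.2 Example: a system that attains the bound

By relabelling the units, it is enough to estimate $m_{12}$. Put

$$\mathbf z=x_1\,(1,x_2,\dots,x_n),\qquad \mathbf w=(b_1,m_{12},\dots,m_{1n}).$$

The map $\mathbf x\mapsto\mathbf z$ is a bijection, and we write $P(\mathbf z)$ for the distribution of $\mathbf z$. Flipping $x_1$ turns $\mathbf z$ into $-\mathbf z$, so the probability ratio used in ratio matching is

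$$P(\mathbf z)/P(-\mathbf z)=e^{2\mathbf w^T\mathbf z}.\tag{8}$$

Fix an integer $a$ with $1\le a\le(n-1)/2$. For $\mathbf u,\mathbf v\in\{-1,1\}^a$, let $\mathbf z_{\mathbf{uv}}=(1,\mathbf u,\mathbf v,1,\dots,1)$. We take the $s=2^{a+1}$ unknowns

$$\eta_{\mathbf u}=e^{-2\mathbf w^T(0,\mathbf u,\mathbf 0,0,\dots,0)},\qquad \eta'_{\mathbf v}=e^{2\mathbf w^T(1,\mathbf 0,\mathbf v,1,\dots,1)}.$$

They satisfy (a) with $\ell=1$, and also (b). By (8), $P(\mathbf z_{\mathbf{uv}})\eta_{\mathbf u}=P(-\mathbf z_{\mathbf{uv}})\eta'_{\mathbf v}$. With $\hat P$ denoting sample frequencies, the following system is therefore exact:

$$\begin{aligned}\sum_{\mathbf v}\big[\hat P(\mathbf z_{\mathbf{uv}})\hat\eta_{\mathbf u}-\hat P(-\mathbf z_{\mathbf{uv}})\hat\eta'_{\mathbf v}\big]&=0\quad\text{for each }\mathbf u,\\ \sum_{\mathbf u}\big[\hat P(-\mathbf z_{\mathbf{uv}})\hat\eta'_{\mathbf v}-\hat P(\mathbf z_{\mathbf{uv}})\hat\eta_{\mathbf u}\big]&=0\quad\text{for each }\mathbf v.\end{aligned}\tag{9}$$

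These are the balance equations of the rank centrality method for paired comparisons [15]. The step taken here is to read an observation as a comparison between two of its own parts. We estimate the coupling by

$$\hat m_{12}=\frac14\log\frac{\sum_{\mathbf u:\,u_1=-1}\hat\eta_{\mathbf u}}{\sum_{\mathbf u:\,u_1=1}\hat\eta_{\mathbf u}}.\tag{10}$$

**Theorem 2** *Assume that the data follow (2), with $\kappa^{-1}\le2^nP(\mathbf x)\le\kappa$ for all $\mathbf x$. Let $0<\varepsilon,\delta\le1/2$ and*

$$T\ge\frac{320\,\kappa^{19}}{\varepsilon^2}\,\frac{2^n}{s}\log\frac{2s}{\delta}.$$

*Then, with probability at least $1-\delta$, the system (9) has a nonzero solution that is unique up to scale, and $|\hat m_{12}-m_{12}|\le\varepsilon$.*

The proof is in Appendix B. One can always take $\kappa=e^{2\|\boldsymbol\theta\|_1}$. Thus, for weak parameters in the sense that $\|\boldsymbol\theta\|_1=o(n)$, Theorem 2 matches (6) with $\ell=o(n)$:

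$$sT=2^{n+o(n)}.$$

In this regime, the least possible value of $\max(s,T)$ is $2^{n/2+o(n)}$.

## 3 Linear systems of higher order

### 3.1 Definition and lower bound

A closed formula may also contain products of sample averages. In a system of *order $k$*, the matrix $\mathbf A(\mathbf x^1,\dots,\mathbf x^k)$ depends on $k$ configurations. The expectation in (4) is taken over $k$ independent draws. The matrix $\hat{\mathbf A}$ is the average of $\mathbf A$ over all $k$-tuples of sample indices, or over all $k$-tuples of distinct indices.

Every polynomial of degree at most $k$ in sample averages is an average of the first kind. For example, suppose that a ratio of two such polynomials consistently estimates $\tanh m_{12}$. This gives an exact system of order $k$ with the two unknowns $1$ and $\tanh m_{12}$.

The estimator for the non-negative gaussian family in [2] treats one row of the parameter matrix at a time. We consider systems with the same structure, whose unknowns are functions of $\mathbf w$.

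**Theorem 3** *Let $n\ge16$, $1\le k<n$ and $K=8e^{6\gamma}$. Consider an exact system of order at most $k$ whose unknowns depend only on $\mathbf w$, with $\log s\le e^{-2\gamma}(n-1)/6$. If the data come from any Boltzmann machine of width at most $\gamma$, and*

$$T\le n^{-2}\,(k/K)^{(n-1)/(2k)},\tag{11}$$

*then $\Pr(\hat{\mathbf A}\neq\mathbf 0)\le12/n$.*

The proof is in Appendix C. For orders below $2K$, the theorem can be applied with $k=\lceil 2K\rceil$ once $n$ is large. So, for fixed $\gamma$, every such system of bounded order needs exponentially many observations, and every such system of order $o(n)$ needs superpolynomially many.

The proof reduces the question to the linear spans of random sign vectors, and then uses a row-by-row argument of the kind found in Odlyzko [16]. For uniform signs and $k$ proportional to $n$, the related threshold for linear independence was found in [17].

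### 3.2 Example: estimation by counting

Two unknowns suffice to reach the exponent in (11). Let $k$ be even. For $\mathbf v\in\mathbb Z^n$, let $N(\mathbf v)$ be the number of $k$-element sets $H\subseteq\{1,\dots,T\}$ with $\sum_{t\in H}\mathbf z(t)=\mathbf v$.

By (8), negating all members of a tuple with sum $\mathbf v$ divides its probability by $e^{2\mathbf w^T\mathbf v}$. Let $\mathbf e_2$ be the second basis vector. For $\mathbf v=2\mathbf e_2$ every parameter but $m_{12}$ drops out, and

$$E\{N(2\mathbf e_2)\}=e^{4m_{12}}\,E\{N(-2\mathbf e_2)\}.$$

This is an exact system of order $k$, and its solution is

$$\hat m_{12}=\frac14\log\frac{N(2\mathbf e_2)}{N(-2\mathbf e_2)}.\tag{12}$$

For $k=2$, the ratio is an unweighted form of the Mantel–Haenszel odds ratio [18], with one stratum for each value of $(x_3,\dots,x_n)$. The symmetry (8) is also the basis of interaction screening [8]. The following theorem is proven in Appendix D.

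**Theorem 4** *Assume that the data come from a Boltzmann machine of width at most $\gamma$. Let $k\ge2$ be even, let $0<\varepsilon,\delta\le1/2$, and let*

$$T\ge\frac{8e^{4\gamma}}{\delta\varepsilon^2}\,k^2\,(2k)^{n/(2k)}.\tag{13}$$

*Then, with probability at least $1-\delta$, the estimator (12) is defined and $|\hat m_{12}-m_{12}|\le\varepsilon$.*

No sparsity or mixing assumption is needed. Fix $\gamma$, $\varepsilon$ and $\delta$, and let $2\le k<n$, using order $k-1$ in (12) when $k$ is odd. Theorems 3 and 4 then place the transition from an empty system to an accurate estimate at

$$\log T=\frac n{2k}\log k+O\Big(\frac nk+\log n\Big).\tag{14}$$

For these systems, polynomially many observations therefore suffice precisely when the order is $\Omega(n)$. Taking $k=n$ or $n+1$ in (13) gives $T=O(e^{4\gamma}n^{5/2}/(\delta\varepsilon^2))$.

The counts can be computed by dynamic programming over the partial sums, but this takes time exponential in $n$. If unit 1 is known to interact only with a given set of $d$ units, the other coordinates can be dropped. Then $d+1$ replaces $n$, both in this computation and in (13).

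## 4 Conclusion

Under either condition (a) with $\ell=o(n)$ or condition (b), a consistent linear system for the Boltzmann machine of bounded width needs exponentially many unknowns or exponentially many observations. For condition (a) and weak parameters, we found the exponent of this trade-off. For systems that treat one unit at a time, we also found the trade-off between order and sample size, and an explicit estimator that attains it.

We have not ruled out every conceivable formula. In particular, Theorem 1 does not cover auxiliary unknowns outside the two classes, or matrices $\mathbf A$ that depend on a preliminary estimate. It also remains open whether a consistent ratio of polynomials in sample averages can have polynomial sample size and be evaluated in polynomial time.

## A Proof of Theorem 1

Let $W$ be a space of functions of $\boldsymbol\theta$, and let $U$ be a finite set of integer vectors. A *relation on $U$ with coefficients in $W$* is a family $(f_{\mathbf v})_{\mathbf v\in U}$ of elements of $W$ such that $\sum_{\mathbf v}f_{\mathbf v}(\boldsymbol\theta)e^{\boldsymbol\theta^T\mathbf v}$ vanishes identically. The first lemma uses the standard leading-term technique from the theory of Gröbner bases.

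**Lemma 1** *Let $W$ be a $q$-dimensional space of continuous functions on an open box in $\mathbb R^m$. There are $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_q\in\mathbb Z^m$ with the following property. For every finite $U\subset\mathbb Z^m$, the dimension of the space of relations on $U$ is at most the number of solutions of*

$$\mathbf v-\mathbf v'=\boldsymbol\lambda_{i'}-\boldsymbol\lambda_i,\qquad i<i',\quad \mathbf v,\mathbf v'\in U,\quad\mathbf v\ne\mathbf v'.\tag{A.1}$$

*Proof.* Let $\mathcal R$ be the ring of finite real linear combinations of the functions $e^{\boldsymbol\theta^T\mathbf v}$, $\mathbf v\in\mathbb Z^m$. A nonzero element of $\mathcal R$ is nonzero on a dense subset of the box. Hence $\mathcal R$ is a domain, and the finitely generated module $\mathcal RW$ of continuous functions is torsion-free. Choosing a basis over the field of fractions and clearing denominators embeds $\mathcal RW$ in a free module $\mathcal R^r$.

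Order the terms in $\mathcal R^r$ first by component and then lexicographically by exponent. Gaussian elimination gives a basis $g_1,\dots,g_q$ of $W$ with distinct leading terms. Let $\boldsymbol\lambda_i$ be the exponent of the leading term of $g_i$. The leading term of $e^{\boldsymbol\theta^T\mathbf v}g_i$ lies in the same component and has exponent $\boldsymbol\lambda_i+\mathbf v$.

Elements with distinct leading terms are linearly independent. So the dimension of the space of linear dependencies among the $q|U|$ products is at most the number of pairs of products with the same leading term. Such a pair has $i\ne i'$ and $\mathbf v\ne\mathbf v'$, and gives a solution of (A.1). ∎

**Lemma 2** *If $\mathbf x\ne\mathbf x'$, then $\mathbf F(\mathbf x)-\mathbf F(\mathbf x')$ determines $\mathbf x$ and $\mathbf x'$.*

*Proof.* The linear coordinates show where the two configurations differ, and give their values there. Suppose they differ at $i$ and agree at $j$. Then $x_ix_j-x_i'x_j'=2x_ix_j$, which gives $x_j$. ∎

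Together, the lemmas associate with $W$ a list of at most $\binom q2$ pairs of configurations, possibly with repetitions, such that for every set $X$ of configurations

$$\dim\{\text{relations on }\mathbf F(X)\}\le\#\{\text{listed pairs contained in }X\}.\tag{A.2}$$

For a vector $\mathbf c$, put $f_{\boldsymbol\xi}=\mathbf c^T\mathbf A(\boldsymbol\xi)\boldsymbol\eta$. Exactness gives

$$\sum_{\boldsymbol\xi}f_{\boldsymbol\xi}(\boldsymbol\theta)\,e^{\boldsymbol\theta^T\mathbf F(\boldsymbol\xi)}=0\quad\text{on }\Theta.\tag{A.3}$$

Since the unknowns are linearly independent, $f_{\boldsymbol\xi}=0$ if and only if $\mathbf c^T\mathbf A(\boldsymbol\xi)=\mathbf 0$.

**Condition (a).** We turn (A.3) into relations on a small neighbourhood of a given configuration.

For each $j$, fix two distinct values $\beta_{j0},\beta_{j1}$ in the interval of $b_j$. Let $W$ be spanned by the functions obtained from an unknown by applying one of seven operations to each bias $b_j$ on which it depends. One operation is to do nothing. The other six are to set $b_j$ to $\beta_{j0}$ or $\beta_{j1}$, and then multiply by $1$, $e^{2b_j}$ or $e^{-2b_j}$. Then $\dim W\le7^\ell s$.

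Fix $\mathbf x$. Choose numbers $\rho_{j0},\rho_{j1}$ with

$$\rho_{j0}+\rho_{j1}=1,\qquad \rho_{j0}e^{-2x_j\beta_{j0}}+\rho_{j1}e^{-2x_j\beta_{j1}}=0.$$

Define the commuting operators

$$R_jg=\rho_{j0}\,g|_{b_j=\beta_{j0}}+\rho_{j1}\,g|_{b_j=\beta_{j1}}.$$

For a set $I$ of at most $\ell$ units, put

$$R^I=\prod_{j\notin I}R_j,\qquad G_{\boldsymbol\xi}=e^{\boldsymbol\theta^T(\mathbf F(\boldsymbol\xi)-\mathbf F(\mathbf x))},\qquad g^I_{\boldsymbol\xi}=G_{\boldsymbol\xi}^{-1}R^I(G_{\boldsymbol\xi}f_{\boldsymbol\xi}).$$

Divide (A.3) by $e^{\boldsymbol\theta^T\mathbf F(\mathbf x)}$ and apply $R^I$. This gives $\sum_{\boldsymbol\xi}g^I_{\boldsymbol\xi}G_{\boldsymbol\xi}=0$.

Consider the operator $g\mapsto G_{\boldsymbol\xi}^{-1}R_j(G_{\boldsymbol\xi}g)$. If $\xi_j=x_j$, it equals $R_j$, and it fixes every function that does not depend on $b_j$. If $\xi_j\ne x_j$, it equals

$$g\mapsto e^{2x_jb_j}\sum_{r=0}^1\rho_{jr}e^{-2x_j\beta_{jr}}\,g|_{b_j=\beta_{jr}},$$

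and it annihilates every function that does not depend on $b_j$.

It follows that $g^I_{\boldsymbol\xi}\in W$. Moreover, an unknown contributes to $g^I_{\boldsymbol\xi}$ only if it depends on $b_j$ for every $j\notin I$ with $\xi_j\ne x_j$. Hence $g^I$ is a relation on $\mathbf F(X_{\mathbf x})$, where $X_{\mathbf x}$ is the Hamming ball of radius $2\ell$ around $\mathbf x$.

These relations determine $f_{\mathbf x}$. To see this, expand the identity operator as $\prod_j((1-R_j)+R_j)$. A product of more than $\ell$ factors $1-R_j$ annihilates every unknown. Since $g^I_{\mathbf x}=R^If_{\mathbf x}$, we get

$$f_{\mathbf x}=\sum_{|I|\le\ell}\ \prod_{j\in I}(1-R_j)\,g^I_{\mathbf x}.$$

So the kernel of the linear map $\mathbf c\mapsto(g^I)_{|I|\le\ell}$ is contained in the left kernel of $\mathbf A(\mathbf x)$. By (A.2),

$$\operatorname{rank}\mathbf A(\mathbf x)\le V(\ell)\cdot\#\{\text{listed pairs contained in }X_{\mathbf x}\}.$$

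The list does not depend on $\mathbf x$. It has at most $49^\ell s^2/2$ pairs, and each pair lies in at most $V(2\ell)$ of the balls. Summing over $\mathbf x$ proves (5).

Rank is subadditive, so $E\{\operatorname{rank}\hat{\mathbf A}\}\le TP_{\max}\Gamma s^2/2$. Markov's inequality and $s-1\ge s/2$ give (6).

**Condition (b).** Choose $\mathbf c$ outside finitely many proper subspaces, so that $f_{\mathbf x}\ne0$ whenever $\mathbf A(\mathbf x)\ne\mathbf 0$. Let $W_{\mathbf M}$ be spanned by the factors $g(\mathbf M)$ of the unknowns, and $W_{\mathbf b}$ by the factors $h(\mathbf b)$. Both have dimension at most $s$. Put

$$u_{\mathbf x}=e^{\mathbf b^T\mathbf x}f_{\mathbf x}+e^{-\mathbf b^T\mathbf x}f_{-\mathbf x},\tag{A.4}$$

so that $u_{-\mathbf x}=u_{\mathbf x}$. Then (A.3) reads

$$\sum_{\mathbf x:\,x_1=1}u_{\mathbf x}(\mathbf b,\mathbf M)\exp\Big(\sum_{i<j}m_{ij}x_ix_j\Big)=0.$$

For each fixed $\mathbf b$, this is a relation in the variable $\mathbf M$ with coefficients in $W_{\mathbf M}$. Its exponents are the sufficient statistics of a machine with the $n-1$ units $x_2,\dots,x_n$. By (A.2), all such relations lie in one space of dimension at most $\binom s2$.

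Expanding in a basis of that space gives $u_{\mathbf x}=\sum_i\phi_i(\mathbf b)\,r_{i,\mathbf x}(\mathbf M)$, with at most $\binom s2$ functions $\phi_i$ that do not depend on $\mathbf x$. They are continuous, because coordinates in a finite-dimensional function space are linear combinations of point evaluations.

Let $W$ now be spanned by the $\phi_i$ and $W_{\mathbf b}$, so that $\dim W\le s^2$. Apply Lemma 1 to $W$ in the variable $\mathbf b$. If $f_{\mathbf x}\ne0$, fix $\mathbf M$ with $f_{\mathbf x}(\cdot,\mathbf M)\ne0$. Then (A.4) is a nonzero relation on $\{\mathbf x,-\mathbf x,\mathbf 0\}$ with coefficients in $W$. Hence $\mathbf x$ or $2\mathbf x$ is a difference of two of the vectors $\boldsymbol\lambda_i$.

There are at most $s^4$ such differences, and each accounts for at most one $\mathbf x$. A union bound over the observations finishes the proof. ∎

## B Proof of Theorem 2

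Put $p=2^{a-n}=s/2^{n+1}$. Maximizing (8) over $\mathbf z$ gives $e^{2\|\mathbf w\|_1}\le\kappa^2$. Hence all the unknowns lie in $[\kappa^{-2},\kappa^2]$. Let $\mathbf D$ be the diagonal matrix of their true values.

Let $\mathbf e_{\mathbf u},\mathbf e'_{\mathbf v}$ be the basis vectors of $\mathbb R^s$. The matrix $\mathbf A$ of (9) equals $(\mathbf e_{\mathbf u}-\mathbf e'_{\mathbf v})\mathbf e_{\mathbf u}^T$ at $\mathbf z_{\mathbf{uv}}$, equals $(\mathbf e'_{\mathbf v}-\mathbf e_{\mathbf u})(\mathbf e'_{\mathbf v})^T$ at $-\mathbf z_{\mathbf{uv}}$, and is zero elsewhere.

Therefore $E\{\mathbf A\}=\mathbf L\mathbf D^{-1}$, where $\mathbf L$ is the Laplacian of the complete bipartite graph with edge weights $P(\mathbf z_{\mathbf{uv}})\eta_{\mathbf u}\ge\kappa^{-3}2^{-n}$. The nonzero eigenvalues of the unweighted Laplacian are $2^a$ and $2^{a+1}$. So the eigenvalues of $\mathbf L$ on $\mathbf 1^\perp$ are at least $p\kappa^{-3}$.

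We use the matrix Bernstein inequality [19, Theorem 1.6]. Let $\mathbf Y_1,\dots,\mathbf Y_T$ be independent copies of a centered $s\times s$ matrix $\mathbf Y$ with $\|\mathbf Y\|\le R$. If $\|E\{\mathbf{YY}^T\}\|$ and $\|E\{\mathbf Y^T\mathbf Y\}\|$ are at most $\nu$, then

$$\Pr\Big(\Big\|\frac1T\sum_t\mathbf Y_t\Big\|\ge\Delta\Big)\le2s\exp\Big(-\frac{T\Delta^2}{2(\nu+R\Delta/3)}\Big).$$

Take $\mathbf Y=\mathbf A-E\{\mathbf A\}$. Since $\|\mathbf A\|\le\sqrt2$, we can use $R=3$. The matrix $E\{\mathbf{AA}^T\}$ is a Laplacian of the same graph with weights at most $2\kappa2^{-n}$. The matrix $E\{\mathbf A^T\mathbf A\}$ is diagonal with entries at most $2\kappa p$. Thus we can use $\nu=4\kappa p$.

With $\Delta=\varepsilon p/(4\kappa^9)$, the probability that $\|\hat{\mathbf A}-E\{\mathbf A\}\|\ge\Delta$ is at most

$$2s\exp\big(-T\varepsilon^2p/(160\kappa^{19})\big)\le\delta.$$

Assume from now on that this event does not occur.

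The columns of $\hat{\mathbf A}$ sum to zero, so it has a nonzero null vector. For any null vector, write $\mathbf D^{-1}\hat{\boldsymbol\eta}=c\mathbf 1+\mathbf r$ with $\mathbf r\perp\mathbf 1$. Then $\mathbf{Lr}=-(\hat{\mathbf A}-E\{\mathbf A\})\mathbf D(c\mathbf 1+\mathbf r)$, which gives

$$\|\mathbf r\|\le\frac{\varepsilon}{4\kappa^4}\|c\mathbf 1+\mathbf r\|,\qquad\text{and hence}\qquad\|\mathbf r\|\le\frac{\varepsilon}{2\kappa^4}|c|\sqrt s.$$

No nonzero null vector has $c=0$, so the null space is one-dimensional. Normalize $c=1$.

Each sum in (10) has $s/4$ terms. By the Cauchy–Schwarz inequality, its relative error is at most $\kappa^4\|\mathbf r\|/\sqrt{s/4}\le\varepsilon$. The ratio of the true sums is $e^{4m_{12}}$. Thus the error of (10) is at most $\frac14\log\frac{1+\varepsilon}{1-\varepsilon}\le\varepsilon$. ∎

## C Proof of Theorem 3

Write $\mathbf y=(x_2,\dots,x_n)$ and $d=n-1$, and let $\mathbf y_t$ be this part of observation $t$. Apply Lemma 1, in the variable $\mathbf w$, to the span of the unknowns. Let $\mathcal D$ consist of the vectors $(\boldsymbol\lambda_{i'}-\boldsymbol\lambda_i)/2$, for all $i$ and $i'$, with their first coordinate deleted. Then $|\mathcal D|\le s^2$.

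Call the sample *regular* if the following hold for every set $H$ of at most $k$ indices:

1. The vectors $\mathbf y_t$, $t\in H$, are linearly independent, and the only sign vectors in their span are the $\pm\mathbf y_t$.
2. No sum $\sum_{t\in H}a_t\mathbf y_t$ with integers $|a_t|\le k$, not all zero, lies in $\mathcal D$.

**A regular sample gives $\hat{\mathbf A}=\mathbf 0$.** We may symmetrize $\mathbf A$ in its arguments, since this changes neither $\hat{\mathbf A}$ nor exactness. For a tuple $X=(\mathbf x^i)$, let $f(X)$ be a fixed row of $\mathbf A(X)$ multiplied by $\boldsymbol\eta$.

The function $f(X)$ depends only on $\mathbf w$, and distinct exponentials of the other parameters are linearly independent. So (4) splits into the identities

$$\sum_{X\in\mathcal C}f(X)\exp\Big(\mathbf w^T\sum_i\mathbf z^i\Big)=0.\tag{C.1}$$

There is one identity for each class $\mathcal C$ of tuples with given values of $\sum_i\mathbf y^i$ and $\sum_i\mathbf y^i(\mathbf y^i)^T$.

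Take a tuple from the sample in which the indices $t\in H$ occur with multiplicities $c_t\ge1$. Let $X$ be any tuple in its class. Then

$$\sum_i\mathbf y^i(\mathbf y^i)^T=\sum_{t\in H}c_t\mathbf y_t\mathbf y_t^T,\qquad\sum_i\mathbf y^i=\sum_{t\in H}c_t\mathbf y_t.$$

By the first equation, each $\mathbf y^i$ lies in the span of the $\mathbf y_t$, so it equals some $\pm\mathbf y_t$. The matrices $\mathbf y_t\mathbf y_t^T$ are linearly independent, so exactly $c_t$ of the $\mathbf y^i$ equal $\pm\mathbf y_t$. By the second equation, all the signs are positive.

Up to order, $X$ is therefore determined by the numbers $\mu_t=\sum_{i:\,\mathbf y^i=\mathbf y_t}x_1^i$. Each $\mu_t$ has the parity of $c_t$, and $|\mu_t|\le c_t$. The exponent in (C.1) is $\sum_t\mu_t(1,\mathbf y_t)$, and distinct vectors $(\mu_t)$ give distinct exponents. By symmetry, the coefficient of each exponential is a positive multiple of a single $f(X)$.

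Suppose some $f(X)$ in the class is nonzero. By Lemma 1, there are $(\mu_t)\ne(\mu'_t)$ with $\sum_t\frac12(\mu_t-\mu_t')\mathbf y_t\in\mathcal D$. This contradicts regularity. Hence $\mathbf A$ vanishes on every tuple from the sample.

**Anti-concentration.** Let $\xi_1,\dots,\xi_j$ be independent signs, each taking both values with probability at least $\alpha$. Let $S=\sum_ia_i\xi_i$ with all $a_i\ne0$, and put

$$\tau_j=\min(1-\alpha^2,\ 2e^\gamma/\sqrt j).$$

We claim that

$$\sup_c\Pr(S=c)\le\frac{\tau_j}{1+\alpha}\quad(j\ge1),\qquad\Pr(|S|=1)\le\tau_j\quad(j\ge2).\tag{C.2}$$

Each $\xi_i$ can be generated by using a fair coin with probability $2\alpha$, and another distribution otherwise. Let $B$ be the number of fair coins used. Erdős [20] showed that a sum of $B$ independent fair signs with nonzero real coefficients takes any given value with probability at most $\binom B{\lfloor B/2\rfloor}2^{-B}$. This is at most $(B+1)^{-1/2}$. Since $E\{(B+1)^{-1}\}\le1/(2\alpha j)$, Jensen's inequality gives $\Pr(S=c)\le e^\gamma/\sqrt j$.

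Conditioning on all signs but one gives $\Pr(S=c)\le1-\alpha$. Given all signs but two, $S$ has at least three possible values, so $\Pr(|S|=1)\le1-\alpha^2$. These three bounds imply (C.2).

Next we show that

$$\tau_j^{1/j}\le(K/k)^{1/(2k)}\qquad(1\le j\le k).\tag{C.3}$$

Put $j_0=4e^{2\gamma+1}$. For $j\ge j_0$, (C.3) holds because $(4e^{2\gamma}/u)^{1/(2u)}$ increases for $u\ge j_0$, and $4e^{2\gamma}\le K$. For $j<j_0$, the left side is at most $e^{-\alpha^2/j_0}=e^{-1/(2eK)}$, which is the minimum of the right side over all $k>0$.

By (11) and (C.3),

$$T^j\tau_j^d\le n^{-2j}\qquad(1\le j\le k).\tag{C.4}$$

**The sample is regular with high probability.** Fix $j$ indices, and let $\mathbf Y$ be the $d\times j$ matrix with the corresponding columns $\mathbf y_t$. Given any set of its rows, the entries of another row are independent. By (7), the bounds (C.2) apply to them.

If property 1 fails, then for some set of $j$ indices, $2\le j\le k$, there is a vector $\mathbf a$ without zero entries such that one of the following holds:

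- $\mathbf Y$ has rank $j-1$ and $\mathbf{Ya}=\mathbf 0$. Then some $j-1$ rows determine $\mathbf a$ up to scale.
- $\mathbf Y$ has rank $j$ and $\mathbf{Ya}$ is a sign vector. Then some $j$ rows, together with $j$ signs, determine $\mathbf a$.

Choose these rows and signs, condition on the chosen rows, and reveal the remaining rows one at a time. The two cases together have probability at most

$$d^{j-1}\tau_j^{d-j+1}+(2d)^j\tau_j^{d-j}\le2(2n^{3/2})^j\tau_j^d,$$

where we used $\tau_j\ge n^{-1/2}$. There are at most $T^j/2$ sets of $j$ indices. By (C.4), property 1 fails with probability at most $\sum_{j\ge2}(2/\sqrt n)^j\le8/n$.

For property 2, there are at most $(2kT)^j$ sums with exactly $j$ nonzero coefficients. Each equals a given vector with probability at most $(\tau_j/(1+\alpha))^d$. Since $\log(1+\alpha)\ge2\alpha/3$, the assumption on $s$ gives $s^2\le(1+\alpha)^d$. By (C.4), property 2 fails with probability at most $\sum_{j\ge1}(2/n)^j\le4/n$. ∎

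## D Proof of Theorem 4

We use only two facts about the distribution of $\mathbf z$. The first is (8), with $\|\mathbf w\|_1\le\gamma$. The second is that flipping $z_2$, which amounts to flipping $x_2$, changes $P(\mathbf z)$ by a factor of at most $e^{2\gamma}$. Both facts survive the marginalization mentioned at the end of Section 3.2.

Put

$$q(\mathbf z)=P(\mathbf z)e^{-\mathbf w^T\mathbf z}=\sqrt{P(\mathbf z)P(-\mathbf z)}.$$

Let $P_r$ and $q_r$ be the $r$-fold convolutions of $P$ and $q$ on $\mathbb Z^n$. Then $q_r$ is even, and $P_r(\mathbf v)=e^{\mathbf w^T\mathbf v}q_r(\mathbf v)$.

The function $\varphi(\boldsymbol\omega)=\sum_{\mathbf z}q(\mathbf z)e^{i\boldsymbol\omega^T\mathbf z}$ is real, and $\varphi(\mathbf 0)\ge e^{-\gamma}$. Let $\langle\cdot\rangle$ denote the average over angles in $[0,2\pi]$, and put $\sigma=\langle\varphi^k\rangle^{1/k}$. Fourier inversion and Hölder's inequality give

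$$q_k(\mathbf 0)=\sigma^k,\qquad q_r(\mathbf v)\le\langle|\varphi|^r\rangle\le\sigma^r\quad(0\le r\le k).\tag{D.1}$$

**First moment.** The even part of $g(\omega)=ce^{i\omega}+c'e^{-i\omega}$ is $g(0)\cos\omega$. By convexity,

$$\langle|g|^k\rangle\ge\langle\cos^k\omega\rangle\,|g(0)|^k,\qquad\langle\cos^k\omega\rangle=\binom k{k/2}2^{-k}\ge(2k)^{-1/2}.$$

Applying this to the coordinates of $\boldsymbol\omega$ one at a time gives

$$\sigma\ge e^{-\gamma}(2k)^{-n/(2k)}.\tag{D.2}$$

A $k$-tuple with sum $\mathbf 0$ has $k/2$ members with $z_2=-1$. Flipping $z_2$ in one of them gives a tuple with sum $2\mathbf e_2$, and each such tuple arises in $k/2+1$ ways. The flip multiplies the product of the weights $q$ by at least $e^{-2\gamma}$. Hence

$$q_k(\pm2\mathbf e_2)\ge\tfrac12e^{-2\gamma}\sigma^k.\tag{D.3}$$

**Second moment.** Fix $\mathbf v=\pm2\mathbf e_2$. We have $E\{N(\mathbf v)\}=\binom TkP_k(\mathbf v)$. Consider two $k$-element sets of indices with $r\ge1$ elements in common. The probability that both have sum $\mathbf v$ is

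$$\pi_r=\sum_{\mathbf u}P_r(\mathbf u)P_{k-r}(\mathbf v-\mathbf u)^2.$$

If $P_r(\mathbf u)>0$, then $|\mathbf w^T\mathbf u|\le\gamma r$. By (D.1) and (D.3),

$$P_{k-r}(\mathbf v-\mathbf u)\le e^{\mathbf w^T\mathbf v+\gamma r}\sigma^{k-r}\le2e^{2\gamma}(e^\gamma/\sigma)^rP_k(\mathbf v).$$

Therefore $\pi_r\le2e^{2\gamma}(e^\gamma/\sigma)^rP_k(\mathbf v)^2$.

The fraction of ordered pairs of sets with overlap $r$ is at most $\binom kr(k/T)^r\le(k^2/T)^r/r!$. Disjoint sets contribute nothing to the variance. Put $\zeta=k^2e^\gamma/(T\sigma)$. By (13) and (D.2), $\zeta\le\delta\varepsilon^2e^{-2\gamma}/8$. Thus

$$\frac{\operatorname{Var}N(\mathbf v)}{(E\{N(\mathbf v)\})^2}\le2e^{2\gamma}(e^\zeta-1)\le4e^{2\gamma}\zeta\le\frac{\delta\varepsilon^2}2.$$

By Chebyshev's inequality, both counts have relative error at most $\varepsilon$ with probability at least $1-\delta$. The ratio of their expectations is $e^{4m_{12}}$. So the error of (12) is at most $\frac14\log\frac{1+\varepsilon}{1-\varepsilon}\le\varepsilon$. ∎
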